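# False Splits in Convex Clustering Dendrograms Computed via Algorithmic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm approximates the convex clustering path with one ADMM step per regularization level, and builds a dendrogram from the zero pattern of its iterates. When the weight graph has cycles, the dual solution need not be unique. We ask which dual solution CARP follows, and whether the choice affects the dendrogram. We prove that, as the step size vanishes, the dual iterates converge to Moreau's sweeping process in the moving set of dual solutions. This process can remain on the boundary of that set, and CARP then reports splits that do not exist. As a result, the CARP dendrogram can be wrong for every sufficiently small step size, on an open set of data with Gaussian kernel weights. With other weights, CARP can produce any prescribed dendrogram on observations that are identical and always fused. We show that trees and cycles are the only connected graphs on which CARP recovers the dendrogram for all weights and almost all data. A duality-gap rule with no tuning parameter restores recovery in every case.

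*Keywords:* Convex Clustering, Algorithmic Regularization, Dendrograms, ADMM, Sweeping Process

## 1 Introduction

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) assigns a centroid to each observation and merges centroids as a penalty grows. Analysts usually want the dendrogram of these merges, which is expensive to obtain by solving the problem on a grid. Weylandt, Nagorski and Allen (2020) made this computation practical with CARP, which increases the penalty after every ADMM iteration. They state a Hausdorff convergence theorem for the primal and dual iterates, and conclude from it that a small enough step recovers the exact dendrogram.

There is, however, generally no single dual path. Adding a circulation inside a cluster changes the dual variable and leaves the centroids unchanged. This freedom is invisible in a plot of the centroids. But CARP decides whether an edge is fused by thresholding a quantity that includes the dual variable, so its dendrogram may depend on which dual solution it follows.

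Our main theoretical results identify that solution and the zero pattern it produces. CARP leaves its circulations unchanged until a constraint pushes them, and while a constraint is pushing, the corresponding edge is reported as unfused. From this we obtain explicit counterexamples to dendrogram recovery, a classification of the graphs on which recovery holds, and an inexpensive correction.

Section 2 fixes notation. Section 3 describes the small-step limit of CARP, and Section 4 compares the resulting dendrogram with the exact one. Section 5 gives the correction, and Section 6 discusses the scope of the results. The longer proofs are in the Supplementary Materials.

## 2 Exact and Computed Dendrograms

### 2.1 Convex Clustering and Its Dual Solutions

Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, and let $G$ be a connected graph on the observations, with edge set $E$ and weights $w_e>0$. We call $\theta=(X,w)$ an *instance*. Orient the edges and put $(DU)_e=u_i-u_j$ for $e=(i,j)$. We write $|\cdot|$ for the Euclidean norm of a row and $\|\cdot\|$ for the Frobenius norm. The convex clustering path is
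$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda\sum_{e\in E}w_e|(DU)_e|. \tag{1}$$
A matrix $U$ solves (1) if and only if some $Z\in\mathbb R^{E\times p}$ satisfies
$$D^TZ=X-U,\qquad |Z_e|\le\lambda w_e,\qquad Z_e=\lambda w_e\frac{(DU)_e}{|(DU)_e|}\ \text{ if }(DU)_e\ne0. \tag{2}$$
With the convention $Z_{ji}=-Z_{ij}$, the first equation reads $x_i-u_i=\sum_jZ_{ij}$. The set of dual solutions is
$$K(\lambda)=\{Z:\ D^TZ=X-\hat U_\lambda,\ |Z_e|\le\lambda w_e\text{ for all }e\}.$$
The last condition of (2) holds throughout $K(\lambda)$, because $\langle Z,D\hat U_\lambda\rangle$ is constant there.

An edge is *fused* if $(D\hat U_\lambda)_e=0$, and *saturated* by $Z$ if $|Z_e|=\lambda w_e$. Clusters are the connected components of the fused edges. All edges are fused from some first level $\lambda_{\max}$ onward. The path is *agglomerative* if clusters never split. We encode the exact dendrogram by its merge heights
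$$\hat H(i,j)=\sup\{\lambda: i\text{ and }j\text{ lie in different clusters at }\lambda\},\qquad \sup\emptyset=0.$$

### 2.2 Reading a Dendrogram from CARP

Let $\Pi_\lambda$ project each row $e$ onto the ball of radius $\lambda w_e$. Fix $t>1$ and $\epsilon>0$, and put $\gamma_k=\epsilon t^{k-1}$. Starting from $V^0=Z^0=DX$, CARP (Weylandt et al., 2020, Algorithm 2) computes
$$\begin{aligned}
U^{k}&=(I+D^TD)^{-1}\big(X+D^T(V^{k-1}-Z^{k-1})\big),\\
V^{k}&=(I-\Pi_{\gamma_k})(DU^{k}+Z^{k-1}),\\
Z^{k}&=Z^{k-1}+DU^{k}-V^{k}.
\end{aligned} \tag{3}$$
The reported clusters are the components of the edges with $V^k_e=0$. If a reported cluster splits, the dendrogram records its final fusion (ibid., Supplement E). Up to interpolation between consecutive levels, the CARP heights are therefore
$$H_{t,\epsilon}(i,j)=\sup\{\gamma_k: i\text{ and }j\text{ lie in different reported clusters at step }k\}.$$
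CARP *recovers the dendrogram* if $H_{t,\epsilon}\to\hat H$ as $(t,\epsilon)\to(1,0)$. The phrase "for small steps" means for all $(t,\epsilon)$ sufficiently close to $(1,0)$, depending on the instance. We let (3) run indefinitely. Stopping at the first $V^k=0$ changes none of our conclusions (Section B).

## 3 The Small-Step Limit of CARP

Sum the last line of (3) around an oriented cycle. The term $DU^k$ cancels, so the sum of $Z$ around the cycle changes only when $V^k$ is nonzero on it. Thus CARP cannot adjust a circulation without reporting an unfused edge. Our first result shows that it makes only the adjustments forced on it. Here $N_K(z)$ denotes the normal cone of $K$ at $z$.

**Theorem 1.** *For every instance, the sweeping process*
$$z(0)=0,\qquad z(\lambda)\in K(\lambda),\qquad -z'(\lambda)\in N_{K(\lambda)}(z(\lambda))\ \text{ for almost every }\lambda \tag{4}$$
*has a unique absolutely continuous solution. For each $\delta>0$, as $(t,\epsilon)\to(1,0)$,*
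$$\sup_{k:\,\gamma_k\ge\delta}\Big(\|U^k-\hat U_{\gamma_k}\|+\|V^k-D\hat U_{\gamma_k}\|+\|Z^k-z(\gamma_k)\|\Big)\to0.$$

The proof, in Section B, needs no linear convergence rate. It combines the continuity of $K$ with the fact that an ADMM step never moves away from any of its fixed points.

Let $H^z(i,j)$ be the supremum of the levels at which $i$ and $j$ are not connected by edges unsaturated by $z(\lambda)$. Theorem 1 gives
$$\hat H\le\liminf H_{t,\epsilon}\le\limsup H_{t,\epsilon}\le H^z. \tag{5}$$

This leaves undecided the edges that are both fused and saturated. Fix $\lambda>0$. Let $E_0$ be the set of fused edges, and let $A\subseteq E_0$ consist of those saturated by $z(\lambda)$. Let $P$ be the orthogonal projection onto the space of circulations
$$\mathcal C=\{c: D^Tc=0,\ c_e=0\text{ for }e\notin E_0\}.$$
For $e\in A$, let $\nu_e$ be the matrix whose only nonzero row is $z_e/|z_e|$, in position $e$. We call $\lambda$ *regular* if $z$ is differentiable at $\lambda$, the vectors $P\nu_e$ are linearly independent, and
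$$Pz'(\lambda)=-\sum_{e\in A}\mu_eP\nu_e\quad\text{with every }\mu_e>0. \tag{6}$$

**Theorem 2.** *Let $\lambda^*$ be regular for $\theta^*$. There are neighborhoods $I$ of $\lambda^*$ and $\mathcal N$ of $\theta^*$ such that, for each instance in $\mathcal N$ and for small steps,*
$$\{e:V^k_e=0\}=E_0\setminus A\qquad\text{at every iteration with }\gamma_k\in I.$$
*At $\theta^*$, for $e\in A$, we have $|V_e^k|/((t-1)\gamma_k)\to\mu_e$ as $(t,\epsilon,\gamma_k)\to(1,0,\lambda^*)$.*

The spurious rows thus shrink in proportion to the step, but do not vanish. If removing $A$ disconnects a cluster, CARP reports a false split on an interval whose length does not shrink. The proof is in Section C.

### 3.1 Related Work

Hu, Chi and Allen (2016) introduced one-step ADMM paths and argued heuristically that their sparsity patterns approximate the exact ones. The theorem of Weylandt et al. (2020), like tracking bounds for time-varying ADMM (Cao and Liu, 2017), concerns distances to solutions. It neither selects among dual solutions nor determines zero patterns.

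At a fixed $\lambda$, Liang, Fadili and Peyré (2017) prove finite identification for ADMM under a nondegeneracy condition. Without that condition, Fadili, Malick and Peyré (2018) bound the identified pattern between a primal and a dual one, and (5) is an instance of their principle. Theorem 2 determines what happens between these bounds, and shows that CARP can select a degenerate dual solution on an open set of problems that have nondegenerate ones. Jiang and Vavasis (2020) point out that the zero-pattern rule of Chi and Lange (2015) carries no certificate, and supply one for multiplicative weights at a fixed $\lambda$.

The process (4) is due to Moreau (1977). It also describes stresses in networks of elastoplastic springs (Gudoshnikov and Makarenkov, 2017), where our spurious rows correspond to plastic flow. Gudoshnikov, Makarenkov and Rachinskiy (2020) prove finite-time attraction to faces in that setting, a continuous-time relative of Step ii in Section C. Our Lemma 2 adapts the semialgebraic length argument of Daniilidis and Drusvyatskiy (2017).

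## 4 Comparisons with the Exact Dendrogram

We begin with two planar examples. The first uses Gaussian kernel weights. In the second, CARP misses a fusion even at the moment it occurs, so recording first fusions instead of final ones would not help.

**Theorem 3.** *Let $x_1=(2,0)$, $x_2=(-1,1)$ and $x_3=(-1,-1)$.*

*(a) Add six observations at $(0,4)$ and six at $(0,-4)$, and use the complete graph with $w_{ij}=2^{10-|x_i-x_j|^2}$. The exact path is agglomerative, and $\{1,2,3\}$ is a cluster for $1\le\lambda<\lambda_{\max}\approx3.996$. Nevertheless, $H_{t,\epsilon}(1,2)\to\lambda_{\max}$. For every nearby instance, $\hat H(1,2)\le1.1$, while for small steps CARP reports observation 1 as a singleton whenever $1.7\le\gamma_k\le3.9$.*

*(b) Instead, fix $\lambda_1\ge2$ and add $x_4=(0,W\lambda_1)$ and $x_5=-x_4$. Use five edges, with $w_{12}=w_{13}=1$ and $w_{23}=w_{24}=w_{35}=W$. For $W$ large enough, the exact path is agglomerative and $\{1,2,3\}$ is a cluster for $\sqrt2\le\lambda<\lambda_1=\lambda_{\max}$. For each $\delta>0$, every sufficiently nearby planar instance, and small steps, CARP reports observation 1 as a singleton whenever $\delta\le\gamma_k\le\lambda_1-\delta$.*

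In (a), CARP finds the cluster $\{1,2,3\}$ at $\lambda=1$ and loses it at $\lambda\approx5/3$. The corresponding branch, which spans three quarters of the exact dendrogram, has length tending to zero in the CARP dendrogram. The next result shows that CARP can also create arbitrary structure.

**Theorem 4.** *Let $H^\circ$ be any ultrametric on $\{1,\dots,m\}$, $m\ge2$. There is a planar instance with $5m-4$ observations, $x_1=\dots=x_m$, and an agglomerative path, such that for all $i,j\le m$,*
$$\hat H(i,j)=0\qquad\text{and}\qquad H_{t,\epsilon}(i,j)\to H^\circ(i,j).$$
*For each $\delta>0$, all sufficiently nearby instances satisfy $\hat H(i,j)\le\delta$ and $\limsup|H_{t,\epsilon}(i,j)-H^\circ(i,j)|\le\delta$.*

Finally, we determine which graphs are immune to this behavior.

**Theorem 5.** *Let $p\ge2$. If $G$ is a tree or a cycle, then for every choice of positive weights CARP recovers the dendrogram for almost every $X$. For every other connected graph, CARP fails to recover the dendrogram on a nonempty open set of instances.*

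These results are proved in Sections D and E.

## 5 Recovering the Dendrogram from the Duality Gap

The failure lies in how clusters are read from the iterates, so (3) need not be changed. Since $Z^k$ is dual feasible, the duality gap is
$$\Gamma_k=\tfrac12\|X-U^k-D^TZ^k\|^2+\sum_e\Big(\gamma_kw_e|(DU^k)_e|-\langle Z^k_e,(DU^k)_e\rangle\Big).$$
Declare an edge fused when
$$|(DU^k)_e|\le2\sqrt{\Gamma_k}. \tag{7}$$
This costs $O(|E|p)$ per iteration. It is an edgewise form of the separation test of Jiang and Vavasis (2020), and rests on the same idea as gap-safe screening (Fercoq, Gramfort and Salmon, 2015).

**Proposition 6.** *For every instance, the heights obtained from (7) never exceed $\hat H$, and they converge to $\hat H$ as $(t,\epsilon)\to(1,0)$.*

*Proof.* Strong convexity gives $\|U^k-\hat U_{\gamma_k}\|^2\le2\Gamma_k$, so $|(DU^k-D\hat U_{\gamma_k})_e|\le2\sqrt{\Gamma_k}$. Every fused edge therefore passes (7), which proves the first claim. If $i$ and $j$ are separated at some $\lambda>0$, the edges unfused at $\lambda$ have lengths bounded below near $\lambda$. By Theorem 1, $\Gamma_k\to0$ there, so for small steps these edges fail (7). The limit inferior of the computed height is thus at least $\lambda$. ∎

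## 6 Discussion

The small-step limit of CARP contains a history-dependent dual variable, and that variable helps determine the reported clusters. Convergence of the centroids therefore does not imply convergence of the dendrogram. Nor does agreement between dendrograms computed at several small step sizes show that they are correct, since the errors found here are stable under refinement.

Our results concern fixed-step CARP with the Euclidean fusion penalty, in exact arithmetic. We have not analyzed the back-tracking variant CARP-VIZ, and we have not measured how often false splits occur on real data. Rule (7) avoids them at little cost.

---

# Supplementary Materials

## A Operator Form of CARP

Put $R=(I+D^TD)^{-1}$, $Q=DRD^T$ and $s^k=V^k+Z^k$. For $k\ge1$, we have $Z^k=\Pi_{\gamma_k}s^k$ and
$$s^{k+1}=T_{\gamma_k}s^k,\qquad T_\lambda s=DRX+Qs+(I-2Q)\Pi_\lambda s.$$
Since $0\preceq Q\preceq I$ and $2T_\lambda-I=2DRX+(I-2Q)(2\Pi_\lambda-I)$, the map $T_\lambda$ is firmly nonexpansive. In particular, for any fixed point $f$,
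$$\|T_\lambda s-f\|^2\le\|s-f\|^2-\|T_\lambda s-s\|^2. \tag{A1}$$
Also $\|T_\lambda s-T_{\lambda'}s\|\le\|w\|\,|\lambda-\lambda'|$. By (2), the fixed-point set is $F(\lambda)=D\hat U_\lambda+K(\lambda)$.

We record two further facts. First, $s^{k+1}-s^k=DU^{k+1}-V^k$, so for the projection $P$ onto any space of circulations,
$$P(s^{k+1}-s^k)=-PV^k. \tag{A2}$$
Second,
$$\sigma=a+b,\quad\langle a,b\rangle\ge0,\quad Q\sigma+(I-2Q)b=\sigma\quad\Longrightarrow\quad a=0,\ \ D^Tb=0. \tag{A3}$$
Indeed, the equation says that $a=Du$ with $u=RD^T(a-b)$. Hence $u=-D^Tb$ and $\langle a,b\rangle=-\|u\|^2$, which forces $u=0$.

## B Proof of Theorem 1

We first establish two properties of $K$. Both lemmas allow zero weights.

**Lemma 1 (Continuity of the Dual Solution Set).** *The set $K(\lambda)$ is jointly continuous in $(\theta,\lambda)$ for the Hausdorff distance $d_H$.*

*Proof.* The solution $\hat U$ is continuous, so limits of dual solutions are dual solutions. Conversely, let $(\theta_m,\lambda_m)\to(\theta,\lambda)$, with dual solution sets $K_m$ and $K$, and let $Z\in K$. Choose $Z_m\in K_m$ and pass to a subsequence with $Z_m\to Z^*\in K$. For $0<\alpha<1$, consider $Z_m+\alpha(Z-Z^*)$. It satisfies the linear constraint of $K_m$. Rows with $Z_e=Z_e^*$ are unchanged, and by strict convexity every other row converges to an interior point of its ball. So this matrix lies in $K_m$ for large $m$. Letting $\alpha\to1$ gives $\operatorname{dist}(Z,K_m)\to0$. ∎

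*Remark (Stability).* Suppose that, at each level in a compact interval, some dual solution leaves a given edge unsaturated. By Lemma 1, that edge is fused throughout the interval for all nearby instances. Likewise, an edge unfused throughout a compact interval stays unfused.

**Lemma 2 (Absolute Continuity).** *Fix $\Lambda<\infty$. There is an integrable function $\omega$ such that $d_H(K(a),K(b))\le\int_a^b\omega$ for $0\le a\le b\le\Lambda$. Its integral is uniformly bounded over bounded sets of instances.*

*Proof.* We use three standard facts (van den Dries, 1998). Semialgebraic functions are $C^1$ off a set of lower dimension. Semialgebraic families of nonempty sets admit semialgebraic selections. The members of a semialgebraic family of univariate functions have a bounded number of monotone $C^1$ pieces.

For $\|v\|<1$, let $\phi(\lambda,v)=\max_{Z\in K(\lambda)}\langle v,Z\rangle$. This function is continuous, semialgebraic jointly with $\theta$, and $\Lambda\|w\|$-Lipschitz in $v$. Let $\Omega$ be the open dense set on which it is $C^1$, and put
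$$\omega(\lambda)=\sup\{|\partial_\lambda\phi(\lambda,v)|:(\lambda,v)\in\Omega\}.$$
Along any semialgebraic curve $(\lambda,v(\lambda))$ in $\Omega$, the chain rule gives
$$\int|\partial_\lambda\phi|\,d\lambda\le\operatorname{Var}\phi(\cdot,v(\cdot))+\Lambda\|w\|\operatorname{Var}v<\infty.$$
If $\omega$ were infinite on an interval $(a,b)$, we could select a curve with $|\partial_\lambda\phi|\ge1/(\lambda-a)$, a contradiction. So $\omega$ is finite off a finite set. Selecting a curve with $|\partial_\lambda\phi|\ge\omega/2$, semialgebraically in $(\theta,\lambda)$, gives the uniform bound on $\int\omega$.

For a dense set of $v$, the segment $(0,\Lambda)\times\{v\}$ has only finitely many points outside $\Omega$, so $|\phi(b,v)-\phi(a,v)|\le\int_a^b\omega$. The supremum of the left side over these $v$ is $d_H(K(a),K(b))$. ∎

*Proof of Theorem 1.* Moreau (1977) proves that if nonempty closed convex sets satisfy the bound in Lemma 2, their sweeping process has a unique absolutely continuous solution from each feasible starting point, with $\|z'\|\le\omega$. This applies to (4). For two instances, the normal cone inequalities give
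$$\tfrac12\tfrac{d}{d\lambda}\|z-\tilde z\|^2\le(\omega+\tilde\omega)\,d_H(K,\tilde K).$$
Hence **$z$ depends continuously on the instance**, uniformly on bounded intervals.

Put $y=D\hat U+z$, which is absolutely continuous because $\hat U=X-D^Tz$. Since $K(\lambda)-z(\lambda)$ is orthogonal to the range of $D$,
$$\langle y'(\lambda),y(\lambda)-f\rangle\le0\qquad\text{for all }f\in F(\lambda). \tag{A4}$$
Fix $\Lambda>\lambda_{\max}$ and consider iterations with $\gamma_k\le\Lambda$. Put $h=(t-1)\Lambda$ and $k_0=\lceil h^{-1/3}\rceil$.

**Step i. The residuals vanish.** By (A1),
$$\|s^k-y(\gamma_k)\|\le\|s^1-y(\epsilon)\|+\int_\epsilon^{\gamma_k}\|y'\|, \tag{A5}$$
so the iterates are bounded. Under a fixed map $T_\lambda$, residuals are nonincreasing, so (A1) bounds the residual after $k_0$ steps by $O(k_0^{-1/2})$. Comparing $s^k$ with $T_{\gamma_k}^{k_0}s^{k-k_0}$ gives, for $k>k_0$,
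$$\|T_{\gamma_k}s^k-s^k\|=O(k_0^{-1/2}+k_0^2h)\to0.$$

**Step ii. The iterates approach $F$.** By Step i, every limit point $(\lambda,s)$ of pairs $(\gamma_k,s^k)$ with $k>k_0$ satisfies $s\in F(\lambda)$. Lemma 1 then gives $\operatorname{dist}(s^k,F(\gamma_k))\to0$ uniformly for $k>k_0$. Since $\gamma_{k_0+1}\to0$ and $F(0)=\{DX\}$, we also have $s^{k_0+1}-y(\gamma_{k_0+1})\to0$.

**Step iii. The limit is $y$.** By (A1) and (A4),
$$\|s^{k+1}-y(\gamma_{k+1})\|^2\le\|s^k-y(\gamma_k)\|^2+2\int_{\gamma_k}^{\gamma_{k+1}}\|y'(\lambda)\|\operatorname{dist}(s^{k+1},F(\lambda))\,d\lambda.$$
Summing gives $s^k-y(\gamma_k)\to0$ uniformly for $k>k_0$. Beyond $\lambda_{\max}$, the sets $K(\lambda)$ increase and $y$ is constant, so (A1) extends this to $\gamma_k>\Lambda$. The claims for $Z^k$, $V^k$ and $U^k$ follow from (3). ∎

For (5), note that an unfused edge has $V^k_e\ne0$ at nearby levels for small steps. This gives the lower bound. Conversely, $V^k_e\ne0$ forces $|Z^k_e|=\gamma_kw_e$. Compactness and the constancy of $z$ beyond $\lambda_{\max}$ then give the upper bound.

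*Remark (Stopping).* Stopping at $V^k=0$ preserves all upper bounds on heights. It preserves our lower bounds because, for small steps, it does not occur before any fixed $\lambda<\lambda_{\max}$. Away from level zero this follows from Theorem 1. Near zero it follows from (A5), since $\|s^1-DX\|=\|DRX\|<\|DX\|$ keeps $s^k$ bounded away from zero.

## C Proof of Theorem 2

The proof allows $\theta^*$ to have zero weights on unfused edges. Consider any sequence of runs with $\theta\to\theta^*$, $(t,\epsilon)\to(1,0)$, and $s^k-y_{\theta^*}(\gamma_k)\to0$ uniformly near $\lambda^*$. Put $h_k=(t-1)\gamma_k$. We will show that
$$|V^k_e|/h_k\to\mu_e\qquad\text{for }e\in A,\text{ whenever }\gamma_k\to\lambda^*. \tag{A6}$$
This suffices. If no neighborhoods $I$ and $\mathcal N$ worked, Theorem 1 and the continuity of $z$ would give such a sequence with incorrect patterns at levels tending to $\lambda^*$. But uniform convergence determines the pattern outside $A$, and (A6) determines it on $A$.

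**Step i. Local geometry.** By linear independence, some $c\in\mathcal C$ has $\langle\nu_e,c\rangle=-1$ for all $e\in A$. Adding a small multiple of $c$ to $z(\lambda^*)$ leaves all of $E_0$ unsaturated. So the fused set equals $E_0$ for all nearby $(\theta,\lambda)$. The implicit function theorem, applied to (1) on the subspace where $E_0$ is fused, shows that $\hat U$ is smooth in $(\theta,\lambda)$. Therefore
$$F(\lambda)=\{f\in y^\circ(\lambda)+\mathcal C:\ |f_e|\le\lambda w_e\text{ for }e\in E_0\},$$
where $y^\circ\perp\mathcal C$ is smooth. We suppress dependence on $\theta$.

Near $y^*=y_{\theta^*}(\lambda^*)$, the points of $F(\lambda)$ with equality on $A$ form a smooth manifold $M(\lambda)$. Its tangent space at the base point is
$$\mathcal T=\{c\in\mathcal C:\langle\nu_e,c\rangle=0\text{ for }e\in A\}.$$
For $f\in M(\lambda)$, let $\nu_e(f)$ denote the normals at $f$, and let $v(f)$ be the unique vector with
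$$v(f)-(y^\circ)'\in\operatorname{span}\{P\nu_e(f)\},\qquad\langle\nu_e(f),v(f)\rangle=w_e\quad(e\in A).$$
It is smooth, and $\operatorname{dist}(f+\tau v(f),M(\lambda+\tau))=O(\tau^2)$. At the base point it equals $v^*=y_{\theta^*}'(\lambda^*)$. This follows from (6) and the fact that $|z_e|-\lambda w_e$ is maximal at $\lambda^*$.

For $f\in M(\lambda)$, as $(\theta,\lambda,f,\tau,\sigma)\to(\theta^*,\lambda^*,y^*,0,0)$,
$$T_{\lambda+\tau}(f+\sigma)=f+L(\tau,\sigma)+o(|\tau|+\|\sigma\|),\qquad L(\tau,\sigma)=Q\sigma+(I-2Q)\Pi'(\tau,\sigma). \tag{A7}$$
Here $\Pi'$ is the directional derivative of $\Pi$ at the base point. It acts as follows.

- On $E_0\setminus A$ it returns $\sigma_e$.
- On $A$ it subtracts $(\langle\nu_e,\sigma\rangle-w_e\tau)_+\nu_e$ from $\sigma$.
- On unfused edges it is linear, and its $\sigma$-part is symmetric with eigenvalues in $[0,1)$.

As a limit of rescalings of $T$, the map $L(0,\cdot)$ is firmly nonexpansive.

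**Step ii. The iterates lie within $O(h_k)$ of $M$.** Suppose $L(0,\sigma)=\sigma$. Applying (A3) with $b=\Pi'(0,\sigma)$ shows that $\sigma\in\mathcal C$ and $\langle\nu_e,\sigma\rangle\le0$ on $A$. By (6), $\langle v^*,\sigma\rangle>0$ unless $\sigma\in\mathcal T$. Compactness and homogeneity now give $c_0,C>0$ such that
$$\langle v^*,\sigma\rangle+C\|L(0,\sigma)-\sigma\|\ge2c_0\|\sigma\|\qquad\text{for all }\sigma\perp\mathcal T.$$
Let $f_k$ be a nearest point of $M(\gamma_k)$ to $s^k$, and put $d_k=\|s^k-f_k\|$ and $\rho_k=\|s^{k+1}-s^k\|$. The vector $s^k-f_k$ is normal to $M(\gamma_k)$. Hence, on a small fixed interval around $\lambda^*$ and far enough along the sequence, (A7) gives
$$\langle v(f_k),s^k-f_k\rangle+C\rho_k\ge c_0d_k.$$
Together with (A1), this yields
$$\begin{aligned}
d_{k+1}^2&\le\|s^{k+1}-f_k-h_kv(f_k)\|^2+O(h_k^2)\\
&\le d_k^2-\rho_k^2-2c_0h_kd_k+O(h_k\rho_k+h_k^2)\\
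&\le d_k^2-2c_0h_kd_k+C_1h_k^2.
\end{aligned}$$
If $d_k\ge C_1h_k/c_0$, then $d_{k+1}\le d_k-c_0h_k/2$. Otherwise $d_{k+1}=O(h_k)$. At the left end of the interval $d_k=o(1)$, so after an $o(1)$ increase in level, $d_k$ becomes and remains $O(h_k)$. By (A1), so does $\rho_k$.

**Step iii. The rescaled iterates are stationary.** Let $\gamma_k\to\lambda^*$. Along a subsequence, $(s^{k+j}-f_k)/h_k\to\sigma^j$ for every $j\in\mathbb Z$, and (A7) gives $\sigma^{j+1}=L(j,\sigma^j)$. By Step ii and the linearized equations of $M$, the distance from $\sigma^j-jv^*$ to $\mathcal T$ is bounded uniformly in $j$.

For $c\in\mathcal T$, the direction $(j,jv^*+c)$ is tangent to a family of fixed points and does not affect the positive parts in $\Pi'$. Consequently
$$L(j,jv^*+c+\xi)=jv^*+c+L(0,\xi).$$
The components $\xi^j$ of $\sigma^j-jv^*$ in $\mathcal T^\perp$ thus form a bounded two-sided orbit of the firmly nonexpansive map $\xi\mapsto P_{\mathcal T^\perp}(L(0,\xi)-v^*)$ on $\mathcal T^\perp$.

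A nonexpansive map of Euclidean space with a bounded orbit has a fixed point (Browder and Petryshyn, 1966). Summing the analogue of (A1) then gives $\sum_{j\in\mathbb Z}\|\xi^{j+1}-\xi^j\|^2<\infty$. The terms are nonincreasing in $j$, so they all vanish. In particular, $\sigma^1-\sigma^0\in v^*+\mathcal T$.

On $E_0$, the rows of $V^k/h_k$ converge to those of $\sum_{e\in A}\alpha_e\nu_e$, where $\alpha_e=\langle\nu_e,\sigma^0\rangle_+$. By (A2) and (6),
$$\sum_{e\in A}(\alpha_e-\mu_e)P\nu_e\in\mathcal T.$$
The vectors $P\nu_e$ are independent and orthogonal to $\mathcal T$, so $\alpha=\mu$. This proves (A6). ∎

## D Proofs of Theorems 3 and 4

### D.1 Sweeping on One Cycle

All our examples use the following calculation. Write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors. Consider an oriented fused cycle of length $\ell$ that shares no edge with another fused cycle. Dual solutions on it have the form $Z_e=q+c_e(\lambda)$ with $q\in\mathbb R^p$. Suppose that the mean of the $c_e'$ is $-\kappa\mathbf e_2$, and that two edges have weight 1 and $c_e=\pm a(\lambda)\mathbf e_1$.

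On this cycle every row of $Pz'$ equals $q'-\kappa\mathbf e_2$. The *free motion* $q'=\kappa\mathbf e_2$ therefore solves (4) as long as it is feasible. The two distinguished edges confine $q$ to the lens $|q\pm a\mathbf e_1|\le\lambda$, which has a corner at
$$q=r\mathbf e_2,\qquad r=\sqrt{\lambda^2-a^2}.$$
For $a,r>0$, the two normals there are independent and sum to $(2r/\lambda)\mathbf e_2$. The *corner motion* $q=r(\lambda)\mathbf e_2$ satisfies the equation in (6) with both multipliers equal to
$$\mu=\frac{\ell\lambda(\kappa-r')}{2r}. \tag{A8}$$
So if $r'<\kappa$ and the other edges are unsaturated, the corner motion solves (4) and meets the regularity conditions.

In both parts of Theorem 3, call the added observations *anchors*. By uniqueness, the solution is symmetric under reflection in the horizontal axis, which exchanges observations 2 and 3 and the upper and lower anchors. Suppose $1,2,3$ are fused. Since $x_1+x_2+x_3=0$, problem (1) restricted to $u_1=u_2=u_3$ is symmetric in both axes. So the common centroid is the origin, and the anchors lie on the vertical axis. While the anchors remain on their original sides, (2) gives
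$$Z_{21}=q-\mathbf e_1,\qquad Z_{13}=q+\mathbf e_1,\qquad Z_{32}=q-(1+\lambda W)\mathbf e_2, \tag{A9}$$
where in part (a) we put $W=6(1-2^{-16})$. Thus $a=1$, $r=\sqrt{\lambda^2-1}$ and $\kappa=W/3$.

### D.2 Proof of Theorem 3(a)

Here $w_{12}=w_{13}=1$ and $w_{23}=64$. An upper anchor has weights $2^{-10}$, $1$ and $2^{-16}$ to observations 1, 2 and 3, and weight $2^{-54}$ to each lower anchor. By symmetry, coincident anchors are always fused, and $z=0$ on the edges between them. Put $c=1+2^{-10}+2^{-16}+6\cdot2^{-54}$.

For $1\le\lambda\le4/c$, place observations $1,2,3$ at the origin and the anchors at $\pm(4-c\lambda)\mathbf e_2$. Then (2) holds with (A9) for every $q$ in the lens, and edge 32 is unsaturated. Hence $\lambda_{\max}=4/c$.

At $\lambda=1$ the lens is $\{0\}$. By Section D.1 and the concavity of $r$, the sweeping process on $[1,4/c]$ is
$$q(\lambda)=\min\{\kappa(\lambda-1),\ r(\lambda)\}\,\mathbf e_2.$$
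It reaches the corner at $(\kappa^2+1)/(\kappa^2-1)<1.7$. Every later level below $4/c$ is regular with $A=\{21,13\}$. Theorem 2 and compactness give the claims about CARP. For $\lambda>1$ some dual solution leaves the whole triangle unsaturated, so the stability remark gives $\hat H(1,2)\le1.1$ for nearby instances.

It remains to check that the path is agglomerative for $\lambda<1$. Let $b$ be the second coordinate of $\hat u_2$. The edges at observation 2 other than 23 have total weight less than 8, so (2) gives $0\le b\le(1-56\lambda)_+$. Each anchor moves at most $c\lambda$, so it fuses only within its own group. Observation 1 lies on the horizontal axis, so it can fuse with 2 or 3 only if all three fuse. This is excluded by (A9).

Only edge 23 remains, and it is fused for $\lambda\ge1/56$. For smaller $\lambda$, (2) gives
$$b=\lambda\big(\lambda^{-1}-64-\psi(\lambda)\big)_+,\qquad\psi=\sum_{j\ne2,3}w_{2j}\frac{\langle\mathbf e_2,\hat u_2-\hat u_j\rangle}{|\hat u_2-\hat u_j|}.$$
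The weighted degrees, omitting edges between coincident anchors, give $\|X-\hat U_\lambda\|\le110\lambda$. The resolvent identity gives $\|\hat U_{\lambda'}-\hat U_\lambda\|\le|\lambda'-\lambda|\,\|X-\hat U_\lambda\|/\lambda$, so the path is 110-Lipschitz. The denominators in $\psi$ are at least 2, so $|\psi'|\le880<56^2$. Hence $\lambda^{-1}-\psi$ is decreasing, and edge 23 never splits after fusing. ∎

### D.3 Proof of Theorem 3(b)

Put $\lambda_0=\sqrt2$ and take $W>3\sqrt2$. In (A9), feasibility of edge 32 requires $\langle q,\mathbf e_2\rangle\ge1$. So (A9) is feasible exactly when $\lambda\ge\lambda_0$, and at $\lambda_0$ only $q=\mathbf e_2$ is feasible. On $[\lambda_0,\lambda_1]$, the solution has $1,2,3$ at the origin and the anchors at $\pm W(\lambda_1-\lambda)\mathbf e_2$. Since $r'\le\sqrt2<\kappa$, the process follows the corner, and every level in $(\lambda_0,\lambda_1)$ is regular with $A=\{21,13\}$.

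For $\lambda<\lambda_0$ and large $W$, no edge is fused. Indeed, (2) gives $|b|\le1+\lambda$ for the second coordinate $b$ of $\hat u_2$, while $\hat u_4$ has height at least $W(2-\sqrt2)$. So the anchor edges are unfused, and a fused triangle edge would require $b=0$. All three observations cannot be fused, by (A9). If only 2 and 3 were fused, $Z_{21}$ would be horizontal. Centroids lie in the convex hull of the data, so edge 24 makes an angle $O(1/W)$ with the vertical. The second coordinate of $Z_{23}$ would then be $1+\lambda W-O(1/W)>\lambda W$, which is infeasible.

Theorems 1 and 2 now cover all levels away from $\lambda_0$. We must exclude a brief reported fusion near $\lambda_0$. Put $h=(t-1)\lambda_0$ and $g_e(\lambda,s)=|s_e|-\lambda w_e$, so that $V_e\neq0$ exactly when $g_e>0$. Below, $C$ denotes constants **independent of $W$**, while $O(\cdot)$ terms may depend on $W$.

**Step i. Two smooth branches.** Near $(\lambda_0,y(\lambda_0))$, define $T^-$ by replacing every projection in $T$ with radial projection onto the corresponding sphere. Define $T^+$ in the same way, but with the identity on edge 32. When $g_{21},g_{13}\ge0$, we have $T=T^-$ if $g_{32}\ge0$ and $T=T^+$ if $g_{32}\le0$.

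Let $J^\pm$ be the derivatives of these maps in $s$. At the base point they do not depend on $W$, because $\lambda_0w_e/|s_e|=\lambda_0/\lambda_1$ on the anchor edges. By (A3), a fixed vector of $J^\pm$ is a circulation orthogonal to both $\nu_{21}$ and $\nu_{13}$, and in the plane it must be zero. Firm nonexpansiveness then gives $\|J^\pm\|<1$. So $T^\pm$ have smooth curves of fixed points $y^\pm(\lambda)$, with $y=y^-$ to the left of $\lambda_0$ and $y=y^+$ to the right.

Let $v^\pm$ be their derivatives at $\lambda_0$. Along $y^+$, the function $g_{32}=1-r$ has slope $-\sqrt2$ there. Differentiating the two fixed-point equations gives
$$(I-J^-)(v^--v^+)=\sqrt2\,(I-2Q)\nu_{32}.$$
Thus $v^--v^+$ and the slopes of $g_{21},g_{13},g_{32}$ along $y^-$ are independent of $W$.

These three slopes are nonpositive, since the edges are unfused to the left of $\lambda_0$. The rows of $V$ sum to zero around the triangle, so the slopes are proportional to $(1,1,\sqrt2)$. If they vanished, $v^-$ would also solve the differentiated equation for $T^+$. This would give $v^-=v^+$, contradicting the slope $-\sqrt2$. So all three are negative.

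**Step ii. An approximate orbit.** With $J^\pm(\lambda)$ evaluated along $y^\pm$, put
$$\zeta^\pm(\lambda)=y^\pm(\lambda)-(t-1)\lambda\,(I-J^\pm(\lambda))^{-1}(y^\pm)'(\lambda).$$
Taylor expansion gives $T^\pm_\lambda\zeta^\pm(\lambda)=\zeta^\pm(t\lambda)+O(h^2)$. Work on $|\lambda-\lambda_0|\le\eta$, with $\eta$ small. Summing the equation for $T^+$ around the triangle, as in (A2), shows that $g_{21},g_{13}\ge(\mu-1)h$ along $\zeta^+$. Here $\mu=W/\sqrt2-3$ is the value of (A8) at $\lambda_0$.

Let $\tilde\lambda=\lambda_0+O(h)$ be the zero of $g_{32}$ along $\zeta^-$. At that point $T^-\zeta^-=T^+\zeta^-$, so
$$(I-J^+)(\zeta^+-\zeta^-)(\tilde\lambda)=h(v^--v^+)+O(h^2).$$
Hence the two curves are within $Ch$ of each other within one step of $\tilde\lambda$.

Let $\zeta$ equal $\zeta^-$ up to $\tilde\lambda$ and $\zeta^+$ afterwards. By the signs of the slopes, $g_{21},g_{13}\ge(\mu-C)h$ all along $\zeta$. Also $g_{32}\ge0$ before $\tilde\lambda$, $g_{32}\le0$ after $\tilde\lambda+Ch$, and $|g_{32}|\le Ch$ in between. So, for $\mu>C$, the defect $\|T_\lambda\zeta(\lambda)-\zeta(t\lambda)\|$ is $O(h^2)$, except on at most $C$ steps, where it is at most $Ch$.

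**Step iii. Comparison.** On $[\lambda_0-\eta,\lambda_0-\eta/2]$, Theorem 1 keeps $s^k$ in a region where $T=T^-$ is a strict contraction. At the end of this interval, therefore, $s^k-\zeta(\gamma_k)=O(h^2)$. Nonexpansiveness then gives
$$\|s^k-\zeta(\gamma_k)\|\le Ch+O(\eta h)\qquad\text{for }|\gamma_k-\lambda_0|\le\eta/2.$$
Choose first $W$ large, then $\eta$ small, then $h$ small. We obtain $g_{21},g_{13}>0$ at every such iterate.

For a nearby planar instance, redefine $\lambda_0$ as the zero of $g_{32}$ along $y^+$. The maps, slopes and multipliers above vary continuously with the instance, and the inequalities we used are strict. The same argument therefore applies, with a common $\eta$. ∎

### D.4 Proof of Theorem 4

Relabel $1,\dots,m$ in a leaf order of the target dendrogram. With $\beta_l=H^\circ(l,l+1)$, we then have $H^\circ(i,j)=\max_{i\le l<j}\beta_l$.

For each $l<m$, add a vertex $l'$ and a triangle on $l,l+1,l'$. Give the two edges at $l$ weight 1, and the third edge weight 10. Place all these vertices at the origin. To $l$, $l+1$ and $l'$ attach one pendant observation each, located at $\beta_lb$ with edge weight $|b|$, where respectively
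$$b=(6/5,0),\qquad b=(-3/5,6),\qquad b=(-3/5,-6).$$
There are $5m-4$ observations, and the triangles are the only cycles.

Keep all triangle vertices at the origin, and put each pendant centroid at $(\beta_l-\lambda)_+b$. With $\bar\lambda=\min(\lambda,\beta_l)$, the linear equations in (2) hold when the three rows on triangle $l$ are
$$q-\tfrac35\bar\lambda\mathbf e_1,\qquad q+\tfrac35\bar\lambda\mathbf e_1,\qquad q-6\bar\lambda\mathbf e_2.$$
The choice $q=0$ leaves all three unsaturated for $\lambda>0$. So this is the exact path, it is agglomerative, and $\hat H(i,j)=0$ for $i,j\le m$.

For $\lambda<\beta_l$ we have $r'=4/5<2=\kappa$. By Section D.1, the sweeping process is $q=\frac45\bar\lambda\mathbf e_2$. Every positive level other than the $\beta_l$ is regular, and $A$ consists of the two unit edges of each triangle with $\beta_l>\lambda$. Removing those two edges separates $1,\dots,l$ from $l+1,\dots,m$. Theorem 2 gives $\liminf H_{t,\epsilon}\ge H^\circ$, and (5) gives the reverse bound. The claims for nearby instances follow from Theorem 2, the continuity of $z$, and the stability remark. ∎

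## E Proof of Theorem 5

### E.1 Trees and Cycles

Fix $w$ and a pair $i,j$. The function $X\mapsto\hat H(i,j)$ is semialgebraic, hence continuous at almost every $X$. Take such an $X$, and suppose that $i$ and $j$ are not connected by edges unsaturated by $z(\lambda)$, where $\lambda>0$. By (5), it suffices to prove $\lambda\le\hat H(i,j)$. By continuity, it suffices to find data arbitrarily close to $X$ for which $i$ and $j$ are separated at $\lambda$. We may assume that they share a cluster for $X$ itself.

Suppose first that the fused edges of this cluster form a tree. The path from $i$ to $j$ contains a saturated edge $e$. Translate the part of the cluster on the tail side of $e$ by $\tau z_e$, with $\tau>0$ small, and call the result $U'$. Keep $Z'=z(\lambda)$ on the originally fused edges, and define its other rows by (2). Then $U'$ solves (1) for $X'=U'+D^TZ'$ and separates $i$ from $j$. Moreover $X'\to X$ as $\tau\to0$.

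Otherwise, $G$ is a fully fused cycle. No edge is saturated by $z$ beyond $\lambda_{\max}$, so $\lambda=\lambda_{\max}$. Orient the cycle and write $Z_e=q+c_e$. Modulo a common translation, the vectors $c_e$ are linear coordinates for the centered data, and
$$\lambda_{\max}=\min_q\max_e|q+c_e|/w_e.$$
The minimizer is unique. Optimality gives a nonempty set $S$ of saturated edges and coefficients $\alpha_e>0$ with $\sum_{e\in S}\alpha_ez_e=0$. The same $q$ and $\lambda_{\max}$ then solve the problem restricted to $S$, so they depend only on $(c_e)_{e\in S}$. For each $S$ and each $f\notin S$, Fubini's theorem shows that $|q+c_f|=\lambda_{\max}w_f$ holds only on a null set. For almost every $X$, therefore, $S$ contains every saturated edge.

Choose $U'$ near $\hat U_\lambda$ with $(DU')_e=\tau\alpha_ez_e$ on $S$ and zero elsewhere. This is possible because these rows sum to zero. Then $U'$ solves (1) for $X'=U'+D^Tz$ and separates $i$ from $j$, as required.

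### E.2 All Other Graphs

A shortest cycle of $G$ has no chord. Since $G$ is connected and is not itself a cycle, some vertex $*$ outside this cycle is adjacent to it. Label the cycle $0,\dots,\ell-1$, with $*$ adjacent to $0$.

Give the cycle edges weight 1, and the edge $\{0,*\}$ weight $W=4\ell/(\ell-1)$. For now give all other edges weight zero. Put
$$a(\lambda)=2(\lambda-1),\qquad u(\lambda)=\frac{2a(\lambda)}{\ell-1}\mathbf e_1.$$
For a level $\lambda_1$ slightly above $5/3$, take
$$x_0=-W\mathbf e_1,\qquad x_1=-2\mathbf e_2,\qquad x_{\ell-1}=2\mathbf e_2,\qquad x_*=u(\lambda_1)+W\lambda_1\mathbf e_1.$$
Place the other cycle vertices at the origin. Place all remaining vertices at distinct points outside the convex hull of these data.

For $1\le\lambda\le\lambda_1$, put the cycle at $u(\lambda)$ and the centroid of $*$ at $x_*-\lambda W\mathbf e_1$, leaving the remaining centroids at their data. With indices taken modulo $\ell$, the linear equations in (2) become
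$$Z_{j,j+1}=q+\Big(1-\frac{2j}{\ell-1}\Big)a(\lambda)\mathbf e_1-2\mathbf e_2\,\mathbb 1\{1\le j\le\ell-2\},\qquad 0\le j<\ell.$$
This is the setting of Section D.1 with $\kappa=0$, and the distinguished edges are the two at vertex 0.

At $\lambda=1$, the constraints $|q|\le1$ and $|q-2\mathbf e_2|\le1$ force $q=\mathbf e_2$. This point stays feasible until $\lambda=5/3$, where $r=1$ and $r'=-1$. The other cycle edges are unsaturated on $(1,5/3]$, since their horizontal coefficients have absolute value below 1. For $\lambda_1$ close enough to $5/3$, the corner motion is therefore feasible and regular on $(5/3,\lambda_1)$. This verifies both the proposed exact path and the sweeping process. By Theorem 2, every nearby instance with positive weights satisfies
$$\liminf H_{t,\epsilon}(0,1)\ge5/3.$$

It remains to bound the exact height. For each $\lambda>1$, some dual solution leaves the whole cycle unsaturated. Use $q=\mathbf e_2$ before $5/3$, a point just below the corner up to $\lambda_1$, and $z(\lambda_1)$ afterwards. By the stability remark, for any fixed $\Lambda$ the cycle is fused on $[4/3,\Lambda]$ for all sufficiently nearby instances.

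For $\lambda\ge\Lambda$, let $\eta$ bound the weights that were originally zero, and absorb the dual rows of those edges into the data. On the cycle together with $*$, the solution then solves a convex clustering problem on a fixed connected graph. Its weights are bounded below, and its data have norm $O(1+\lambda\eta)$. By (2), such a problem is fully fused once this norm is below a fixed multiple of $\lambda$, which holds for $\Lambda$ large and $\eta$ small.

Hence $\hat H(0,1)\le4/3<5/3\le\liminf H_{t,\epsilon}(0,1)$ on a nonempty open set of instances with positive weights. ∎
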